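# Tight Memory Bounds for Learning the CDF Online under Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

The PGM-index is small because it stores a piecewise linear approximation (PLA) of the cumulative distribution function (CDF). Sato, Aumüller and Matsui showed that poison keys inserted before construction inflate this model. We ask what poisoning costs when the model must stay accurate while keys arrive, past keys cannot be reread, and the attacker reacts to what it sees.

For $n$ uniformly random keys, $\lambda$ poison keys and rank error $\varepsilon$, we determine the necessary memory up to polylogarithmic factors, over all algorithms and model classes. If the attacker sees only the published models, the answer is $1+n/\varepsilon^2+\lambda/\varepsilon$, the cost of merely storing the final model. If the attacker also sees the memory and can delay $\lambda$ legitimate keys, the answer is $1+\min\{(n+\lambda^2)/\varepsilon^2,\ n/\varepsilon\}$. The damage becomes quadratic, and $O(\sqrt{n\varepsilon})$ poison keys erase the asymptotic benefit of learning. Neither ability has this effect alone.

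The first bound comes from a learner that is accurate on every stream and adjusts its size to the data. As a quantile sketch with error $\delta n$, it uses $\tilde O(\delta^{-1/2})$ bits on long streams from any unimodal distribution, against the classical $1/\delta$. No deterministic sketch can do this.

## 1 Introduction

| Attacker | Inserts $\lambda$ keys | Inserts $\lambda$ keys and delays $\lambda$ keys |
|---|---|---|
| Sees the models (black-box) | $1+\dfrac{n}{\varepsilon^2}+\dfrac{\lambda}{\varepsilon}$ | $1+\dfrac{n}{\varepsilon^2}+\dfrac{\lambda}{\varepsilon}$ |
| Sees the memory (white-box) | $1+\dfrac{n}{\varepsilon^2}+\dfrac{\lambda}{\varepsilon}$ | $1+\min\left\{\dfrac{n}{\varepsilon^2}+\dfrac{\lambda^2}{\varepsilon^2},\ \dfrac{n}{\varepsilon}\right\}$ |

**Table 1.** Memory necessary and sufficient, up to polylogarithmic factors, to keep the rank error at most $\varepsilon$ on a stream of $n$ uniformly random keys. Here $1\le\varepsilon\le n$, $\lambda\le n$, and the universe has at least $n$ values.

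A learned index locates keys with a model of their CDF. The PGM-index [10] uses a PLA with rank error at most $\varepsilon$. Keeping every $\varepsilon$-th key achieves this error with $n/\varepsilon$ words on any data. On random keys, the PLA needs only about $n/\varepsilon^2$ segments [6, 9].

Sato, Aumüller and Matsui [24] showed that this saving is fragile. On their uniform dataset, $\lambda$ poison keys add roughly $\lambda/(2\varepsilon)$ segments. They call for models that are small on benign data and withstand insertions, and for a study of attackers with less knowledge.

Their attacker moves first, and the builder then reads all keys in sorted order. In a running system, keys keep arriving and the attacker can react to the model. Known ways to keep the error bound in this situation rebuild from the stored keys [10], hold $\Theta(n)$ extra words [11], or use a quantile sketch whose guarantee requires about $n/\varepsilon$ words [14–16, 19]. To our knowledge, it was open whether a one-pass learner can be accurate on every stream and still be as small as the PLA on benign ones.

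In this paper, we show that it can, and that the cost of poisoning then depends on whether its memory is secret. Table 1 gives the full picture.

Three difficulties arise. First, a small learner must notice a dense cluster without keeping a counter for every place where one could form. Second, it must grow before it fails, since it cannot go back to the keys. Finally, the quadratic lower bound cannot come from counting models, because the poisoned key set still has a small one.

We first introduce a measure of a key set, its *roughness*, which is controlled by PLA segment counts and can be sketched. We then build a learner whose memory follows the roughness. Last, we construct one attack that works against every learner with visible memory.

**Contributions.**

- We bound roughness in terms of segment counts, the key distribution and the poison budget (Section 3).
- We give a learner that is accurate on every stream against black-box attackers. Its memory is proportional to the largest roughness seen so far, and its operations take polylogarithmic time. It is optimal on poisoned uniform keys (Section 4).
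- We give the *echo attack*, which defeats every white-box learner with $S=O(n/\varepsilon)$ bits, for a small enough constant, using $O(\varepsilon\sqrt S)$ poison keys and delays. It also extends Ganguly's lower bound for frequency estimation [12] to randomized white-box algorithms and short streams (Section 5.2).
- We prove that this attack is optimal and that its delays are necessary (Sections 5.3 and 5.4).

## 2 Preliminaries

Keys lie in $\{0,\dots,u-1\}$ with $u=2^L$. They may repeat, as in the duplicate-allowed setting of [24]. The rank function of a multiset $\mathcal X$ is
$$F_{\mathcal X}(x)=|\{y\in\mathcal X:y<x\}|,\qquad x\in\{0,\dots,u\}.$$
A *model* is any function $\hat F$ on this domain. It is *$\varepsilon$-accurate* if $|\hat F(x)-F_{\mathcal X}(x)|\le\varepsilon$ for all $x$. Such a model gives the number of keys in every interval to within $2\varepsilon$.

Streams have length at most a known $N$, and $1\le\varepsilon\le N$. We put $\ell=\lceil\log_2(uN)\rceil$, and $\tilde O$ hides powers of $\ell$. Entropy and divergence are in bits.

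### 2.1 PLAs and Online Learners

Let $x_1\le x_2\le\cdots$ be the keys of $\mathcal X$. Following [24], $m_{\rm opt}(\mathcal X,t)$ is the least number of consecutive groups into which they can be cut so that each group has a line $f$ with $|f(x_i)-i|\le t$.

A PLA with $m$ segments gives a $(t+1)$-accurate model with at most $2m+1$ linear pieces. Indeed, if $x_i<x\le x_{i+1}$ inside a group, then $F_{\mathcal X}(x)=i$ and $f(x)\in[i-t,\,i+1+t]$. Between groups and at both ends, $F_{\mathcal X}$ is constant.

> **Definition 1 (Online learner).** A learner receives keys one at a time. Its next state is a randomized function of its current state and the new key. Each state determines a model, which is published after every step. The learner has no other access to past keys or past random bits. It uses $S\ge1$ bits if it has at most $2^S$ states.

### 2.2 Threat Model

The legitimate keys form a sequence $\mathcal K$ of length $n$, independent of the learner's random bits. We write $\mathcal K_j$ for its first $j$ keys.

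> **Definition 2 (Attacker).** An attacker with budget $\lambda$ knows $\mathcal K$ and the learner's algorithm. It may insert up to $\lambda$ poison keys at any times. It may also hold back up to $\lambda$ legitimate keys and deliver them later. A *black-box* attacker sees all published models. A *white-box* attacker also sees all states and past random bits.

These are the two standard adversaries of robust streaming [2, 4]. All legitimate keys eventually arrive, so the final data are $\mathcal K$ plus at most $\lambda$ poison keys, as in [24]. A learner *succeeds* if, against every attacker of the given kind, all its models are $\varepsilon$-accurate with probability at least $0.9$.

A distribution $D$ is *spread* if no value has probability above $1/n$. For $q\le n/2$, cutting a spread distribution at its quantiles gives $q$ intervals with probabilities in $[\frac1{2q},\frac3{2q}]$. We call these intervals *cells*.

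### 2.3 Known Tools

Let $v$ be a fixed integer vector whose dimension and entries are polynomial in $uN$. Let $v_{-\kappa}$ be $v$ with its $\kappa$ largest entries in absolute value set to zero. "With high probability" means with failure probability $(uN)^{-C}$, for any desired constant $C$.

> **Fact 1.** Each of the following linear sketches has update time $\tilde O(1)$ and is correct with high probability.
>
> (a) CountSketch [5] has $O(\ell)$ rows. Each row hashes the coordinates, with random signs, into $O(\kappa)$ buckets. The median of a coordinate's signed buckets is within $\|v_{-\kappa}\|_2/\sqrt\kappa$ of its value, for all coordinates.
>
> (b) With $\tilde O(\kappa)$ bits, an $O(\kappa)$-sparse estimate with the same guarantee can be found in $\tilde O(\kappa)$ time [18].
>
> (c) With $\tilde O(1)$ bits, one obtains a number between $\|v\|_2^2$ and $2\|v\|_2^2$ [3].

> **Fact 2 (Marton [21]).** Let $\nu$ be a product distribution on words of length $q$ over a finite alphabet, and let $\mu$ be any distribution on these words. They have a coupling whose expected Hamming distance $d_H$ is at most $\sqrt{0.35\,q\,\mathrm{KL}(\mu\|\nu)}$.

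The constant $0.35$ is $(\ln 2)/2$ rounded up.

## 3 Roughness of a Key Set

### 3.1 Problem Setting

One insertion shifts the ranks of all larger keys. We therefore pass to coordinates in which it has a local effect.

For each dyadic interval $I=[a,b)$ of length at least two, let $h_I(\mathcal X)$ be the number of keys in its left half minus the number in its right half. These Haar coefficients form a vector $h(\mathcal X)$. One key changes exactly $L$ of them, each by $\pm1$.

Let $\Lambda_I$ be the tent function that vanishes outside $(a,b)$ and equals $1$ at the midpoint. At that midpoint, $F_{\mathcal X}$ exceeds the average of $F_{\mathcal X}(a)$ and $F_{\mathcal X}(b)$ by $h_I/2$. Repeated midpoint interpolation gives
$$F_{\mathcal X}(x)=\frac{|\mathcal X|\,x}{u}+\frac12\sum_I h_I(\mathcal X)\,\Lambda_I(x).\tag{1}$$
At most $L$ tents are nonzero at any $x$. Hence $|\mathcal X|$ and an estimate of $h(\mathcal X)$ with entrywise error $\eta$ give an $(L\eta/2)$-accurate PLA.

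> **Definition 3 (Roughness).** For a vector $v$, let $\Gamma_\eta(v)=\sum_I\min\{1,\ v_I^2/\eta^2\}$. The roughness of $\mathcal X$ is $\Gamma_\varepsilon(\mathcal X)=\Gamma_\varepsilon(h(\mathcal X))$.

The following inequalities hold term by term, for $c\ge1$:
$$\Gamma_\eta(v\pm v')\le2\Gamma_\eta(v)+2\Gamma_\eta(v'),\qquad\Gamma_{\eta/c}(v)\le c^2\,\Gamma_\eta(v),\tag{2}$$
$$\Gamma_\eta(v)\le\min\{\|v\|_0,\ \|v\|_1/\eta,\ \|v\|_2^2/\eta^2\}.\tag{3}$$

### 3.2 Bounds on Roughness

> **Lemma 1.**
>
> (a) If $\mathcal X$ differs from $\mathcal K_j$ by at most $2\lambda$ additions and removals, then $\Gamma_\varepsilon(\mathcal X)\le2\Gamma_\varepsilon(\mathcal K_j)+4L\lambda/\varepsilon$.
>
> (b) Every $\mathcal X$ satisfies
> $$\Gamma_\varepsilon(\mathcal X)=\tilde O\Big(\frac{|\mathcal X|}{\varepsilon^2}+\sup_{1\le t\le\varepsilon}\frac{t^2}{\varepsilon^2}\,m_{\rm opt}(\mathcal X,t)\Big).$$
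>
> (c) Let $\mathcal K$ be drawn i.i.d. from $D$. With probability at least $0.99$, $\max_j\Gamma_\varepsilon(\mathcal K_j)$ is $O(Ln/\varepsilon^2)$ if $D$ is uniform, and $O\big(L(1+\sqrt{n/\varepsilon}+n/\varepsilon^2)\big)$ if $D$ is unimodal.

*Proof Sketch of Lemma 1.* A large coefficient requires a segment boundary inside its interval. Sampling noise has small $\ell_2$ norm, and poison has small $\ell_1$ norm. Appendix A contains the full proof of this and every later sketched result. ∎

If halving the error at most quadruples the segment count, the bound in (b) becomes $\tilde O(|\mathcal X|/\varepsilon^2+m_{\rm opt}(\mathcal X,\varepsilon))$. This holds for 26 of the 27 halvings reported for the nine duplicate-free datasets in [24].

## 4 Black-Box Poisoning

### 4.1 Problem Setting

The learner is given only $\varepsilon$, $u$ and $N$. It must be accurate on every stream, and small whenever the data allow.

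**Difficulty of the Problem.** A single sketch of $h(\mathcal X)$ has two defects. Its capacity must be fixed in advance, and its outputs leak its random seed. We address both by sketching blocks of the stream and decoding each sketch only once.

### 4.2 A Learner That Sizes Itself

> **Theorem 1.** There is a learner with the following property. Let a black-box attacker choose any stream of at most $N$ insertions and deletions, and let $\mathcal X_\tau$ be the data after $\tau$ steps. With probability at least $0.99$, at every time $\tau$ the published model is an $\varepsilon$-accurate PLA and the memory is
> $$\tilde O\Big(1+\max_{\tau'\le\tau}\Gamma_\varepsilon(\mathcal X_{\tau'})\Big)\text{ bits}.$$
> Updates take $\tilde O(1)$ amortized time, and evaluating the model takes $\tilde O(1)$ time.

By Lemma 1(a), poisoning raises the bound by only $\tilde O(\lambda/\varepsilon)$ beyond a constant factor, for every legitimate sequence. By (3), the bound never exceeds $\tilde O(N/\varepsilon)$. For $\varepsilon=\delta n$ and $n\ge\delta^{-3/2}$, Lemma 1(c) gives $\tilde O(\delta^{-1/2})$ on unimodal data.

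To prove Theorem 1, we use a sketch that also reports how full it is.

> **Lemma 2.** For $\eta>0$ and an integer capacity $\kappa\ge1$, there is a linear sketch with $\tilde O(\kappa)$ bits, update time $\tilde O(1)$ and decoding time $\tilde O(\kappa)$. For every fixed $v$ with $\Gamma_\eta(v)\le\kappa$, it returns with high probability a $\kappa$-sparse vector $\tilde v$ and a number $G$ such that
> $$\|v-\tilde v\|_\infty\le3\eta,\qquad\Gamma_\eta(v)\le G\le18\,\Gamma_\eta(v).$$

Let $J=\lfloor\log_2N\rfloor$ and $\eta=\varepsilon/(2L(J+9)^2)$. The learner works in epochs. An epoch starts with an empty stack and one fresh sketch for each level $j=0,\dots,J$, of capacity $\min\{\kappa,L2^j\}$. Initially $\kappa=L$.

**Algorithm 1 (processing one update).**

1. Add the change in $h$ to all sketches, update $|\mathcal X|$, and set $j=0$.
2. Decode sketch $j$ to obtain $(\tilde v,G)$. Replace it by an empty sketch with a fresh seed. Push $\tilde v$ on the stack with label $j$.
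3. If $G>\kappa/4$, move the stack to permanent storage, double $\kappa$, start a new epoch, and go to step 5.
4. If the top two entries both have label $j$, pop both, increase $j$ by one, and go to step 2.
5. Publish (1), with $h$ replaced by the sum of all vectors on the stack and in permanent storage.

*Proof Sketch of Theorem 1.* A block is decoded only after both halves have been certified to fill at most a quarter of the capacity. By (2), the block then fits in its sketch. It is decoded from its own sketch, so it does not inherit the errors of its halves. No seed affects the attacker's view before its block is complete. ∎

### 4.3 A Matching Lower Bound

> **Theorem 2.** Let $\mathcal K$ be i.i.d. from a spread distribution, and let $\lambda\le n$. Suppose a procedure, even an offline one, outputs one of $2^S$ models. If its output is $\varepsilon$-accurate with probability at least $0.9$ against every nonadaptive attacker that only inserts, then
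> $$S=\Omega(n/\varepsilon^2+\lambda/\varepsilon)-O(\log(2n)).$$

*Proof Sketch of Theorem 2.* This is a counting argument. Each interval with a large constant times $\varepsilon^2$ expected keys carries one bit of sampling noise. Each cluster of $5\varepsilon$ poison keys carries one more bit. ∎

## 5 White-Box Poisoning

### 5.1 Problem Setting

The attacker now reads the state. The learner may be nonlinear, may know the key distribution, and may draw fresh random bits at every step.

**Difficulty of the Problem.** A general learner has no kernel in which to hide poison, and the attacker cannot predict its next random bits. The reduction of Ajtai et al. [2] handles such randomness by cutting the stream into two parts. They also show that it does not extend to many parts. Our attack must accumulate error over $\Theta(\varepsilon)$ rounds.

### 5.2 The Echo Attack

> **Theorem 3.** Let $\mathcal K$ be i.i.d. from any spread distribution, and let $S\ge1$ be an integer. Suppose that, without an attack, the learner's state has entropy at most $S$ at every time. If
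> $$n\ge4\cdot10^5\,\varepsilon S\qquad\text{and}\qquad\lambda\ge10^5\,\varepsilon\sqrt S,$$
> then some white-box attacker with budget $\lambda$ makes the final model fail to be $\varepsilon$-accurate with probability at least $0.11$. Hence every successful learner uses $\Omega(\min\{\lambda^2/\varepsilon^2,\ n/\varepsilon\})$ bits.

The main step is to control the count of one cell without letting the state reveal it.

> **Lemma 3.** Let $q=40000\,S$ and let $T\ge1$ be an integer. Let $D$ have $q$ cells with probabilities in $[\frac1{2q},\frac3{2q}]$. Suppose that on $qT$ i.i.d. keys from $D$, the learner's state always has entropy at most $S$. Then there are a cell $C$ and a white-box strategy that draws a random integer $a$ and replaces some of these keys, such that the following hold.
>
> (i) The expected number of replacements is at most $T\sqrt q$.
>
> (ii) After every $q$ keys, the state has exactly the distribution it has without an attack.
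>
> (iii) Let $c$ be the number of delivered keys in $C$, and let $\gamma=\Pr[|c-Ta|>T/4]$. Let $\beta$ be the best probability of guessing $a$ from the last state. Then $\beta+2\gamma\le0.7$.

*Proof Sketch of Lemma 3.* Consider a thought experiment in which one random batch $w$ of $q$ cell labels is repeated $T$ times. The state knows only $S\ll q$ bits about $w$. We can therefore perturb each repetition slightly so that, given the state, it looks like a fresh batch. Every cell count drifts linearly in $T$, and the state cannot predict most of these drifts.

This experiment rewrites the whole stream. The real attacker remembers only the number $a$ of times that one cell occurs in $w$. It draws each batch from its conditional distribution given $a$ and the current state. This preserves the drift in that cell. Since $a$ has constant entropy, each batch is within $\sqrt q$ replacements of a legitimate one, in expectation. ∎

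*Proof Sketch of Theorem 3.* Take $T\approx9\varepsilon$ and hold back the replaced keys. Privately simulate a second run that ends in the same state, and release the held keys of both runs together. The learner cannot tell which run was real, but the two runs often need different models. ∎

The hypothesis of Theorem 3 concerns only unpoisoned streams. Taking $\lambda=n$ therefore gives a statement about benign data.

> **Corollary 1.** Suppose a learner is accurate with probability at least $0.9$ on all streams of length at most $2n$ chosen by white-box attackers. This includes every deterministic sketch with worst-case error $\varepsilon$. On $n$ unpoisoned keys from any spread distribution, its state has entropy at least $n/(4\cdot10^5\varepsilon)-1$ at some time.

Lemma 3 also applies to frequency estimation, where a vector $v$ receives unit increments and decrements.

> **Corollary 2.** Suppose an algorithm estimates all coordinates of $v$ within $\delta\|v\|_1$ with probability at least $0.9$ against white-box attackers. Then it uses $\Omega(\delta^{-2})$ bits, even in dimension at most $\delta^{-2}$ and on streams of length at most $\delta^{-4}$.

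### 5.3 A Matching Upper Bound

> **Theorem 4.** For all $g\ge1$ and $\lambda$, there is a learner with $\tilde O(g+\lambda^2/\varepsilon^2)$ bits and the following property. For every $\mathcal K$ with $\max_j\Gamma_\varepsilon(\mathcal K_j)\le g$, and every white-box attacker with budget $\lambda$, all its models are $\varepsilon$-accurate with probability at least $0.99$.

*Proof Sketch of Theorem 4.* A first sketch removes the large coefficients. We decode it so that the attacker can move the result by only $\tilde O(\lambda)$ in $\ell_1$. What remains is a vector independent of the attacker plus a vector of small $\ell_1$ norm. A dense random sign matrix handles both. ∎

### 5.4 Attackers That Cannot Delay Keys

> **Theorem 5.** Let $\mathcal K$ be i.i.d. uniform and $\lambda\le n$. Some deterministic learner with $\tilde O(1+n/\varepsilon^2+\lambda/\varepsilon)$ bits succeeds against all white-box attackers that only insert.

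*Proof Sketch of Theorem 5.* Keep counters on intervals, and split an interval when its count runs ahead of expectation. Without delays, nothing can mask the excess caused by poison. ∎

**Deriving Table 1.** Theorem 2 is a lower bound for all four entries. Theorem 1 and Lemma 1 match it in the first row, and Theorem 5 matches it in the lower left entry. In the last entry, the lower bound combines Theorems 2 and 3. The upper bound is the better of Theorem 4, applied with Lemma 1(c), and a deterministic $\tilde O(n/\varepsilon)$-bit quantile sketch [14].

## 6 Related Work

### 6.1 Learned Indexes and Quantile Sketches

Poisoning before construction is studied in [17, 24, 25]. Online attacks on the insertion algorithm of ALEX appear in [30]. Croquevielle et al. [31] prove lower bounds for specified model classes. Our lower bounds place no restriction on the model.

Worst-case quantile sketches are well understood [14–16]. Interpolating sketches [19, 26] are often much more accurate in experiments than their guarantees suggest. Theorem 1 proves a polynomial gain of this kind. Corollary 1 shows that a deterministic sketch cannot obtain it while keeping a worst-case error bound.

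Our learners use several known ideas. Sketching Haar coefficients goes back to [13], and dyadic CountSketches for quantiles appear in [28]. Using each seed once, and doing so on a hierarchy of time blocks, comes from [4, 29]. Theorem 1 adds the link to PLA size and the capacity test. Theorem 4 uses incoherent matrices as in [23] and the standard $\ell_1$ cone argument of compressed sensing; see [22] for a related CDF sketch. Theorem 5 adapts the q-digest [27].

### 6.2 Attacks on Algorithms with Limited Information

Ganguly [12] proved the $\Omega(\delta^{-2})$ bound for deterministic algorithms, with no limit on stream length. Concentration of measure was used for poisoning in [20]. Square-root amplification of manipulation is known when each sample is privatized or compressed separately [1, 7].

Replacing a history-dependent strategy by a state-dependent one with the same one-step distributions is a classical idea in control [8]. The new step in Lemma 3 is to apply it to a repeated batch that has been made independent of the state.

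## 7 Discussion

**Designing robust learners.** On uniform keys, a secret seed removes all damage beyond what even an offline model must suffer. The secret can be short-lived: the proof of Theorem 1 still holds if each seed is disclosed once its sketch has been decoded.

**Scope of the lower bound.** Theorem 3 concerns learners that do not reread keys. It does not apply to an index that rebuilds its model from a sorted array, and it shows one thing that such rebuilding buys.

**Efficiency.** The results are asymptotic, and we have not optimized the large constants and logarithmic factors. The echo attack need not run in polynomial time. The decoder in Theorem 4 uses exhaustive search, and only the memory kept between updates is counted. Whether cryptography restores linear damage against efficient white-box attackers remains open.

## 8 Conclusion

We determined the memory cost of poisoning a CDF model that is learned online from uniform keys. The cost is linear in $\lambda/\varepsilon$ unless the attacker can both read the memory and delay keys. In that case it is quadratic, up to the size of a classical sketch. With secret randomness, a single learner is accurate on every stream and is small whenever the data have stayed smooth.

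## A Proofs

### A.1 Proof of Lemma 1

**(a)** We have $\|h(\mathcal X)-h(\mathcal K_j)\|_1\le2L\lambda$. Apply (2) and (3).

**(b)** Fix one of the $L$ interval lengths, and let $t\ge1$. By Section 2.1, $F_{\mathcal X}$ is within $t+1$ of a linear function on each of at most $2m_{\rm opt}(\mathcal X,t)+1$ pieces. If $I=[a,b)$ and $\{a,\dots,b\}$ lies in one piece, then
$$|h_I|=\left|2F_{\mathcal X}\left(\tfrac{a+b}2\right)-F_{\mathcal X}(a)-F_{\mathcal X}(b)\right|\le4(t+1)\le8t.$$
Each boundary between pieces affects only one interval of the fixed length. So at most $2m_{\rm opt}(\mathcal X,t)$ of these intervals have $|h_I|>8t$.

Coefficients with $|h_I|\le8$ contribute at most $8|\mathcal X|/\varepsilon^2$ to the roughness, because $\sum|h_I|\le|\mathcal X|$ at this length. Assign every other coefficient to the largest $t\in\{1,2,4,\dots\}$ with $t\le\varepsilon$ and $|h_I|>8t$. Then $|h_I|\le16t$ or $t>\varepsilon/2$, so it contributes at most $256t^2/\varepsilon^2$. Summing over $t$ and the $L$ lengths proves the claim.

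**(c)** Let $\bar h$ be the expected Haar vector of one key. The vectors $h(\mathcal K_j)-j\bar h$ form a martingale whose last term has expected squared norm at most $Ln$. By Doob's inequality, all the squared norms are at most $100Ln$ with probability at least $0.99$. Then (2) and (3) give
$$\Gamma_\varepsilon(\mathcal K_j)\le2\Gamma_\varepsilon(n\bar h)+200Ln/\varepsilon^2.$$
For uniform $D$, we have $\bar h=0$.

For unimodal $D$, fix a length and consider the intervals to the right of the mode. The expected counts of their successive halves are nonincreasing. Suppose $r$ of these intervals have $n\bar h_I>t$. The $i$-th of them from the right has more than $it$ expected keys in its left half. Hence $tr^2/2\le n$.

The left side is symmetric, and one interval contains the mode. This length therefore contributes at most
$$\int_0^\varepsilon\Big(1+2\sqrt{2n/t}\Big)\frac{2t}{\varepsilon^2}\,dt\le1+4\sqrt{n/\varepsilon}$$
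to $\Gamma_\varepsilon(n\bar h)$. ∎

### A.2 Proof of Lemma 2

Use independent sketches from Fact 1(b) and (c). At most $\kappa$ entries of $v$ exceed $\eta$ in absolute value, and the squares of the others sum to at most $\kappa\eta^2$. So Fact 1(b) gives $\hat v$ with $\|v-\hat v\|_\infty\le\eta$.

Let $\tilde v$ keep the entries with $|\hat v_I|>2\eta$. A kept entry has $|v_I|>\eta$ and error at most $\eta$. A dropped entry has $|v_I|\le3\eta$. Thus $\tilde v$ is $\kappa$-sparse and has error at most $3\eta$. Comparing term by term,
$$\Gamma_\eta(v)\le\|\tilde v\|_0+\|v-\tilde v\|_2^2/\eta^2\le9\,\Gamma_\eta(v).$$
Subtract $\tilde v$ from the second sketch, whose seed is independent of $\tilde v$. Substituting its estimate of $\|v-\tilde v\|_2^2$ in the middle expression gives $G$. ∎

### A.3 Proof of Theorem 1

**1. Blocks.** Within an epoch, the stack behaves as a binary counter. When sketch $j$ is decoded, it holds the change in $h$ over the last $2^j$ updates. For $j\ge1$, the two halves of this block are the entries just popped. The blocks on the stack partition the updates of the epoch, and there are at most $J+2$ of them.

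**2. Every decoded block fits.** Suppose all earlier decodings were correct, and let $v$ be the content of the level-$j$ sketch being decoded. Always $\Gamma_\eta(v)\le\|v\|_0\le L2^j$, which is at most $\kappa$ for $j=0$. For $j\ge1$, neither half ended the epoch, so each has $\Gamma_\eta\le\kappa/4$. By (2), $\Gamma_\eta(v)\le\kappa$. In both cases $v$ is within the sketch's capacity.

**3. Adaptivity.** Before a sketch is decoded, its seed affects no model and no decision of the algorithm. Both its content and the event that it is decoded are therefore independent of its seed, and Lemma 2 applies. There are at most $2N$ decodings. A union bound over the first incorrect one shows that all are correct with probability at least $0.99$. Assume this from now on.

**4. Accuracy.** An epoch ends only if some block $v$ satisfies
$$\kappa<4G\le72\,\Gamma_\eta(v).\tag{4}$$
Since $\Gamma_\eta(v)\le LN$ and $\kappa$ starts at $L$, there are at most $J+9$ epochs. So at most $(J+9)^2$ vectors are stored, and their blocks partition the stream. Their sum has entrywise error at most $3\eta(J+9)^2$. By (1), the model's error is at most $3\varepsilon/4$.

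**5. Memory.** Every block vector is a difference of two vectors $h(\mathcal X_{\tau'})$. By (2) and (4), at time $\tau$,
$$\kappa\le\max\Big\{L,\ 576\max_{\tau'\le\tau}\Gamma_\eta(\mathcal X_{\tau'})\Big\}.$$
The sketches and stored vectors take $\tilde O(\kappa)$ bits. By (2), $\Gamma_\eta\le(\varepsilon/\eta)^2\Gamma_\varepsilon=\tilde O(\Gamma_\varepsilon)$.

**6. Time.** An update changes $L$ coordinates in $J+1$ sketches. Decoding and replacing sketch $j$ costs $\tilde O(2^j)$ and happens once per $2^j$ updates. Starting an epoch costs $\tilde O(\kappa)$. These costs grow geometrically, and (4) gives $\kappa\le144L\tau$ at time $\tau$. Evaluating (1) looks up $L$ coordinates in each stored vector. ∎

### A.4 Proof of Theorem 2

**Sampling noise.** Use no poison, and take $q=\lfloor n/(200\varepsilon^2)\rfloor$ cells, assuming $q\ge1$. Each has expected count at least $100\varepsilon^2$. A fixed model is accurate only if every cell count lies in a prescribed set of at most $4\varepsilon+1\le5\varepsilon$ integers.

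A Poisson variable with mean $\mu\ge1$ has no atom above $\mu^{-1/2}$. Independent Poisson counts with the same means therefore meet all $q$ conditions with probability at most $2^{-q}$. The true counts are these Poisson counts conditioned on having sum $n$, an event of probability at least $1/(e\sqrt n)$. A union bound over models gives $0.9\le2^{S-q}e\sqrt n$.

**Poison.** Fix $r=\lfloor\lambda/\lceil5\varepsilon\rceil\rfloor$ values in the support, which has at least $n$ elements. Choose a uniformly random subset of them, and insert $\lceil5\varepsilon\rceil$ copies of each chosen value. For fixed $\mathcal K$, no model is accurate for two different subsets. Hence $0.9\le2^{S-r}$.

The two inequalities together give the theorem. ∎

### A.5 Proof of Lemma 3

Call a word in $[q]^q$ a *batch*, and let $\#_i(x)$ count the occurrences of $i$ in $x$. Let $\nu$ be the product distribution of the cell labels of $q$ independent keys from $D$.

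To *feed* a batch, replace each label by an independent sample from $D$ conditioned on that cell, and give these keys to the learner. This defines a transition kernel $\Phi(\cdot\mid z,x)$ from a state $z$ and a batch $x$ to a new state. Feeding independent batches from $\nu$ is the same as running without an attack.

**1. Making a batch look fresh.** Suppose $w\sim\nu$ is jointly distributed with a variable $Z$ of entropy at most $S$. For each value $z$, couple the law of $w$ given $Z=z$ with $\nu$, using Fact 2. This produces a batch $x\sim\nu$ that is independent of $Z$.

The average of the divergences is the mutual information $I(w;Z)\le S$. By Jensen's inequality, $\mathbb E\,d_H(x,w)\le\sqrt{qS}=q/200$. Changing one label changes two counts by one, so
$$\frac1q\sum_{i=1}^q\mathbb E\,|\#_i(x)-\#_i(w)|\le0.01.\tag{5}$$

**2. The thought experiment.** Draw $w\sim\nu$ independently of the initial state $Z_0$. For $t=1,\dots,T$, draw $x_t$ by applying step 1 to $(w,Z_{t-1})$. Then draw $Z_t$ from $\Phi(\cdot\mid Z_{t-1},x_t)$ with fresh randomness.

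The batch $x_t$ has law $\nu$ and is independent of $Z_{t-1}$. By induction, each $Z_t$ therefore has the same law as without an attack. In particular its entropy is at most $S$, so step 1 applies in every round.

**3. Choosing the cell.** Put $a_i=\#_i(w)$ and define
$$\alpha_i=\frac1T\sum_{t=1}^T\mathbb E\,|\#_i(x_t)-a_i|,\qquad\beta_i=\mathbb E\max_j\Pr[a_i=j\mid Z_T].$$
By (5), the average of the $\alpha_i$ is at most $0.01$.

Each $a_i$ is binomial with mean in $[1/2,3/2]$. By Le Cam's inequality, its law is within total variation $9/(4q)$ of the Poisson law with the same mean. That law has no atom above $e^{-1/2}$. So the law of $a_i$ has no atom above $0.61$.

Apply step 1 once more, to $(w,Z_T)$, and call the result $x$. Let $\hat a_i(Z_T)$ be the best guess for $a_i$. The count $\#_i(x)$ has the law of $a_i$ and is independent of $Z_T$. Hence
$$\beta_i\le\Pr[\#_i(x)=\hat a_i(Z_T)]+\Pr[\#_i(x)\ne a_i]\le0.61+\mathbb E\,|\#_i(x)-a_i|.$$
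By (5), the average of the $\beta_i$ is at most $0.62$. We can therefore fix $i$ with
$$\beta_i+8\alpha_i\le0.7.\tag{6}$$
Let $C$ be cell $i$.

**4. The real strategy.** Let $\mu_t(\cdot\mid a,z)$ be the law of $x_t$ in the thought experiment, conditioned on $a_i=a$ and $Z_{t-1}=z$. The attacker first draws $a$ from the law of $a_i$.

In round $t$, it reads the state $z$ and the labels $y_t$ of the next $q$ legitimate keys. These labels have law $\nu$ and are independent of $(a,z)$. It draws $x_t$ given $y_t$ according to the coupling of $\mu_t(\cdot\mid a,z)$ with $\nu$ from Fact 2. Where the two batches agree, it passes on the legitimate key. Elsewhere, it substitutes a fresh sample from the cell named by $x_t$.

The choice uses only the labels of the legitimate keys. So, given $a$, $z$ and both batches, the delivered keys are independent samples from their cells. The next state thus has law $\Phi(\cdot\mid z,x_t)$.

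We claim that $(a,Z_{t-1},x_t,Z_t)$ has the same law as $(a_i,Z_{t-1},x_t,Z_t)$ has in the thought experiment. The laws of $(a,Z_0)$ agree. If the laws of $(a,Z_{t-1})$ agree, both processes draw $x_t$ from $\mu_t$ and then $Z_t$ from $\Phi$. The claim follows by induction.

This proves (ii) and gives $\beta=\beta_i$. Since $c=\sum_t\#_i(x_t)$, it also gives
$$\mathbb E\,|c-Ta|\le\sum_{t=1}^T\mathbb E\,|\#_i(x_t)-a|=T\alpha_i.$$
Markov's inequality yields $\gamma\le4\alpha_i$, and (6) proves (iii).

**5. The cost.** The batch $x_t$ has law $\nu$ and is independent of $Z_{t-1}$. Therefore
$$\mathbb E\,\mathrm{KL}\big(\mu_t(\cdot\mid a,Z_{t-1})\,\|\,\nu\big)=I(x_t;a,Z_{t-1})=I(x_t;a\mid Z_{t-1})\le H(a).$$
Writing $a$ in unary shows that $H(a)\le\mathbb E[a]+1\le2.5$. By Fact 2 and Jensen's inequality, a round makes at most $\sqrt{0.35\cdot2.5\,q}\le\sqrt q$ replacements in expectation. This proves (i). ∎

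### A.6 Proof of Theorem 3

Let $q=40000S$ and $T=\lceil9\varepsilon\rceil\le10\varepsilon$. Then $qT\le n$, and $q$ cells exist by Section 2.2. We first ignore the budget.

**1. The attack.** Apply Lemma 3 to the first $qT$ keys. Implement each replacement by holding back the legitimate key and inserting the substitute. Let $Z$ be the resulting state, $Y$ the multiset of delivered keys, and $W$ the multiset of held keys.

The attacker now privately samples $(a',Y',W')$ from the law of $(a,Y,W)$ given $Z$, conditionally independently of the real run. It delivers $W\uplus W'$ in sorted order, followed by the remaining legitimate keys $R$. The final data are
$$\mathcal X=Y\uplus W\uplus W'\uplus R.$$
They consist of all of $\mathcal K$ and $|W|+|W'|$ poison keys. The number of delayed keys is $|W|$.

**2. Symmetry.** Let $\mathcal X'=Y'\uplus W\uplus W'\uplus R$. The final model $\hat F$ depends only on $Z$, on $W\uplus W'$, on the sequence $R$, and on later random bits. Swapping the two runs leaves all of these unchanged and preserves the joint law. Hence $(\hat F,\mathcal X)$ and $(\hat F,\mathcal X')$ have the same law.

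**3. The runs need different models.** We have
$$\Pr[a=a']=\mathbb E\sum_j\Pr[a=j\mid Z]^2\le\beta.$$
Let $c$ and $c'$ be the numbers of keys of $Y$ and $Y'$ in $C$. With probability at least $1-\beta-2\gamma\ge0.3$, all of the following hold:
$$a\ne a',\qquad|c-Ta|\le T/4,\qquad|c'-Ta'|\le T/4.$$
Then $|c-c'|\ge T/2>4\varepsilon$, so no model is $\varepsilon$-accurate for both $\mathcal X$ and $\mathcal X'$. By step 2, $\hat F$ fails on $\mathcal X$ with probability at least $0.15$.

**4. The budget.** We have
$$\mathbb E\big[|W|+|W'|\big]\le2T\sqrt q\le4000\,\varepsilon\sqrt S\le0.04\,\lambda.$$
Let the attacker give up and release its held keys if its next action would exceed the budget. By Markov's inequality this happens with probability at most $0.04$. The failure probability remains at least $0.11$. ∎

### A.7 Proof of Corollary 2

Suppose the algorithm uses $S$ bits. Put $q=40000S$, and assume for a contradiction that $120\,\delta\sqrt q<1$.

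Apply Lemma 3 with $T=q$ to uniformly random increments of $q$ coordinates, each coordinate being one cell. Then decrement every coordinate $q$ times. The dimension is $q\le\delta^{-2}$, the length is $2q^2\le\delta^{-4}$, and the chosen coordinate ends at $c-q$.

Without replacements, each final coordinate would have mean zero and variance at most $q$. Each replacement changes $\|v\|_1$ by at most two. Hence $\mathbb E\|v\|_1\le3q^{3/2}$. With probability at least $0.9$, we therefore have $\delta\|v\|_1\le30\,\delta q^{3/2}<q/4$.

Add $q$ to the estimate of the chosen coordinate, divide by $q$, and round. This recovers $a$ with probability at least $0.8-\gamma>\beta$. The decrements are fixed, so this guess is a randomized function of the last state in Lemma 3. That contradicts the definition of $\beta$. Hence $S\ge(24000\,\delta)^{-2}$. ∎

### A.8 Proof of Theorem 4

Roughness is at most $u$, so we may assume $g\le u$. Put $\eta=\varepsilon/L$, $\kappa=\lceil L^2g\rceil$ and $\rho=2L\lambda$. At any time, the Haar vector of the data is $v+p$, where $v=h(\mathcal K_j)$ for some $j$ and $p$ is an integer vector with $\|p\|_1\le\rho$. By (2), $\Gamma_\eta(v)\le\kappa$.

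The learner stores $|\mathcal X|$, $A(v+p)$ and $B(v+p)$. Here $A$ is a CountSketch with parameter $\kappa$ and at least $\kappa$ buckets per row. The matrix $B$ is independent of $A$ and has $s$ rows of random entries $\pm1/\sqrt s$. Both use $O(\ell)$-wise independence, so their seeds take $\tilde O(1)$ bits.

**1. A good event for $A$.** Let $\operatorname{dec}(y)$ be the vector of CountSketch estimates from $y$, each moved toward zero by $2\eta$ and stopped at zero. Put
$$v^0=\operatorname{dec}(Av),\qquad H=\{I:|v_I|>\eta\}.$$
Then $|H|\le\kappa$. With high probability, two properties hold for all $n+1$ choices of $j$.

- All estimates from $Av$ are within $\eta$ of $v$. This is Fact 1(a).
- Every bucket holds $O(\ell)$ coordinates of $H$. Indeed, for $r=O(\ell)$, a bucket holds at least $r$ of them with probability at most $\binom\kappa r\kappa^{-r}\le1/r!$.

By the first property, $v^0$ is supported on $H$ and is within $3\eta$ of $v$ there. Thus
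$$\|v-v^0\|_2\le3\eta\sqrt\kappa.\tag{7}$$
Adding a vector $d$ changes a decoded coordinate by at most the total change in its buckets. In each row, the absolute bucket changes sum to at most $\|d\|_1$. By the second property, for every $d$,
$$\sum_{I\in H}\big|\operatorname{dec}(A(v+d))_I-v^0_I\big|\le C_1\|d\|_1,\qquad C_1=O(\ell^2).\tag{8}$$

**2. A good event for $B$.** Let $M=B^{\mathsf T}B-\mathrm{Id}$. For a fixed $z$ and fully independent signs, each entry of $Mz$ is a sum of independent signs with coefficients of total $\ell_2$ norm at most $\|z\|_2/\sqrt s$. Khintchine's inequality bounds its moments of order $O(\ell)$, and these moments are the same under $O(\ell)$-wise independence. So with high probability
$$\|Mz\|_\infty\le C_2\|z\|_2/\sqrt s,\qquad C_2=O(\sqrt\ell).\tag{9}$$
Require (9) for all standard basis vectors and for the $n+1$ vectors $v-v^0$, none of which depends on $B$. The basis vectors give $\|Md\|_\infty\le C_2\|d\|_1/\sqrt s$ for every $d$.

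Both good events depend only on the seeds and $\mathcal K$. The rest of the proof holds for every $p$, and hence for every attacker.

**3. First estimate.** Given $y=A(v+p)$, find an integer vector $p'$ with $\|p'\|_1\le\rho$ that minimizes $\|\operatorname{dec}(y-Ap')\|_1$. Put $v^1=\operatorname{dec}(y-Ap')$ and $e=v^1-v^0$.

By (8), $\|e_H\|_1\le2C_1\rho$. Since $p'=p$ is a candidate and $v^0$ is supported on $H$,
$$\|v^0\|_1\ge\|v^1\|_1\ge\|v^0\|_1-\|e_H\|_1+\|e_{H^c}\|_1.$$
Hence $\|e\|_1\le4C_1\rho$.

**4. Correction.** Compute $\hat h=v^1+B^{\mathsf T}\big(B(v+p)-Bv^1\big)$. Then
$$\hat h-(v+p)=M(v-v^0)+M(p-e).$$
By (7) and (9), every entry of this vector has absolute value at most
$$\frac{C_2}{\sqrt s}\Big(3\eta\sqrt\kappa+(1+4C_1)\rho\Big).$$
This is at most $\eta$ for some $s=\tilde O(g+\lambda^2/\varepsilon^2)$. By (1), the resulting model is $\varepsilon$-accurate. ∎

### A.9 Proof of Theorem 5

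Let $\eta=\varepsilon/(5L)$, and let $C_0$ be a large constant. If $\eta<C_0\ell$, store all keys, which takes $\tilde O(n/\varepsilon^2)$ bits. Otherwise, let $q$ be the least power of two that is at least
$$\max\{1,\ C_0\ell n/\eta^2,\ 2\lambda/\eta\}.$$
If $q\ge u$, keep one counter per value. Otherwise, divide the universe into $q$ equal dyadic cells.

**1. A good event.** Consider an interval $I$ inside a cell and a run of $w'$ consecutive legitimate keys. The number of them in $I$ has variance at most $n/q$. By Bernstein's inequality and a union bound, with probability at least $0.99$ it is within $\eta/2$ of $w'|I|/u$ for all such intervals and runs.

A window of $w$ steps of the poisoned stream contains a run of $w'\in[w-\lambda,w]$ legitimate keys. Also $\lambda|I|/u\le\eta/2$. So in every window, the number of legitimate keys in $I$ is within $\eta$ of $w|I|/u$.

**2. The learner.** Keep a forest of dyadic intervals rooted at the cells. Count each arriving key at the leaf containing it. For a node $I$, let $w_I$ be the number of steps it has spent as a leaf; two timestamps determine this number. Split a leaf of length at least two as soon as its count exceeds $w_I|I|/u+2\eta$. The node keeps its counter, and its children start at zero.

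**3. Memory.** By step 1, a node that splits has counted more than $\eta$ poison keys. Each key is counted at one node, so there are at most $\lambda/\eta$ splits. The forest has at most $q+2\lambda/\eta$ nodes.

**4. Accuracy.** A node of length at least two never has a count above $w_I|I|/u+2\eta+1$. So it counts at most $3\eta+1$ poison keys.

To estimate the rank of $x$, add the counters of all nodes lying entirely below $x$. For each node $I=[a,b)$ with $a<x<b$, also add $w_I(x-a)/u$. There are at most $L$ nodes of the second kind. Each causes an error of at most $\eta$ from legitimate keys and $3\eta+1$ from poison keys. The total error is at most $5L\eta=\varepsilon$. ∎
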